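\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\SO}{\ensuremath{\mathrm{SO}(3)}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\trig}{\mathcal{T}}
\newcommand{\img}{\mathrm{i}}
\newcommand{\ee}[1]{\mathrm{e}^{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\MV}{MV}

\begin{document}

\title{On the optimality of Euler angles for sampling the rotation
group by periodic extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal on the rotation group \SO\ that is band-limited at $L$ has
$\sim 4L^3/3$ degrees of freedom, yet extending it to the three-torus
through the Euler angles gives a sampling theorem with $\sim 4L^3$
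samples. We ask whether another periodic extension does better. We
consider all parameterisations of \SO\ by trigonometric polynomials in
three angles, and all sampling schemes that resolve the convex hull of
the spectrum of the extended signals. For equiangular samples and a
fixed parameterisation, we prove that the Euler angles are
asymptotically optimal and unique: every parameterisation not
equivalent to them needs at least $16L^3/3-O(L^2)$ samples. For
arbitrary samples they are not optimal. We give an explicit
parameterisation for which $11L^3/3+O(L^2)$ samples suffice in exact
arithmetic. However, every scheme of this kind needs at least
$8L^3/3-O(L^2)$ samples, asymptotically twice the number of degrees of
freedom.
\end{abstract}

%=====================================================================
\section{Introduction}

\IEEEPARstart{S}{ampling} is simplest on the torus. There the periodic
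form of Shannon's theorem \cite{shannon} recovers a signal from exactly
as many equiangular samples as it has degrees of freedom, and the fast
Fourier transform performs the recovery. It is therefore natural to
treat a signal on a curved manifold by writing it in angular
coordinates, letting every angle run over a full period, and sampling
the trigonometric polynomial that results.

On the sphere this periodic extension is known as the double Fourier
sphere method and goes back to Merilees \cite{merilees}. McEwen \&
Wiaux \cite{mw} used it to capture a signal band-limited at $L$ in
$\sim 2L^2$ equiangular samples, half the number used by Driscoll \&
Healy \cite{dh}. Schemes with the optimal $L^2$ samples exist
\cite{kkm,khalid26}, but they do not proceed through the torus.

On the rotation group \SO, which carries the coefficients of
directional wavelet transforms on the sphere, the theorem of Kostelec
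\& Rockmore \cite{kr} uses $\sim 8L^3$ samples. McEwen, B\"uttner,
Leistedt, Peiris \& Wiaux \cite{so3} lowered this to $\sim 4L^3$ by
extending the Euler angles to the three-torus. Gauss-Legendre sampling
has the same leading term \cite{gl}. Periodic extension has since been
developed for other manifolds by Mildenberger \& Quellmalz \cite{mq},
and its role in fast algorithms on \SO\ has been studied by Hielscher
\& W\"unsche \cite{hw}.

The count $4L^3$ is three times the dimension of the signal space. The
Euler angles, however, are only one of infinitely many ways to
parameterise rotations by trigonometric polynomials in three angles.
Others include the axis-angle parameterisation and products of any
number of axial rotations through integer combinations of the angles.
Each gives its own periodic extension. Is the factor of three due to
the Euler angles, or to the method? We know of no earlier work that
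optimises over the parameterisation, or that gives a lower bound for
the method beyond the dimension.

In this article we answer the question for schemes that resolve the
whole convex band occupied by the extended signals, as those of
\cite{kr,so3,gl} do. With equiangular samples the factor of three is
due to the method. No fixed parameterisation improves on the leading
term of \cite{so3}, and every one that is not equivalent to the Euler
angles costs a factor of at least four. With arbitrary samples the
Euler angles can be beaten, and we reach a factor of $11/4$, but no
parameterisation goes below a factor of two.

We first define periodic extensions and state the two theorems. The
lower bound for arbitrary samples is proved next. We then reduce the
equiangular problem to an inequality between a volume and the order of
a crystallographic point group, prove that inequality, and construct
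the new parameterisation, before concluding.

%=====================================================================
\section{Harmonic Analysis by Periodic Extension}

A signal $f$ on \SO\ is band-limited at $L$ if it is a linear
combination of Wigner $D$-functions of degree less than $L$.
Equivalently, $f$ is a polynomial of degree at most $L-1$ in the
entries of the rotation matrix. These signals form a space of dimension
$L(4L^2-1)/3$.

Let $\T^3=\R^3/2\pi\Z^3$. A \emph{parameterisation} is a map
$\Phi:\T^3\to\SO$ whose entries are trigonometric polynomials and whose
differential is invertible somewhere. It need not be onto. We assume
that the frequencies of $\Phi$ generate $\Z^3$, since otherwise $\Phi$
merely repeats a parameterisation defined on a smaller torus. The Euler
angles give
\[
 E(\alpha,\beta,\gamma)=R_z(\alpha)R_y(\beta)R_z(\gamma).
\]
We say that $\Phi$ is of \emph{Euler type} if
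$\Phi(\theta)=\rho_1E(U\theta+\tau)\rho_2$, with
$\rho_1,\rho_2\in\SO$, $U\in\mathrm{GL}_3(\Z)$ and $\tau\in\R^3$.

Let $P$ be the convex hull of the frequencies of $\Phi$. It is a
three-dimensional lattice polytope with $P=-P$. For a convex set $C$,
let $\trig(C)$ be the space of trigonometric polynomials with
frequencies in $C\cap\Z^3$. If $f$ is band-limited at $L$, then its
\emph{periodic extension} $f\circ\Phi$ lies in $\trig((L-1)P)$. Powers
of the matrix entries show that no smaller convex band contains the
spectra of all such extensions.

A \emph{scheme} for $\Phi$ at band-limit $L$ is a finite set
$Z\subset\T^3$ such that the only element of $\trig((L-1)P)$ vanishing
on $Z$ is zero. The values of $f$ on $\Phi(Z)$ then determine
$f\circ\Phi$, and hence $f$ by analyticity. Points representing the
same rotation are sampled only once, so the \emph{number of samples} is
$|\Phi(Z)|$. The scheme is \emph{equiangular} if
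$Z\subset\theta_0+2\pi\Q^3$ for some $\theta_0$. Thus $Z$ may be any
subset of an equiangular grid of any fineness and offset, which
includes staggered grids and rank-one lattices.

For the Euler angles $P=[-1,1]^3$. Take the sample positions of
\cite{so3}, together with their images under the symmetry
\begin{equation}\label{eq:glide}
 (\alpha,\beta,\gamma)\mapsto(\alpha+\pi,-\beta,\gamma+\pi)
\end{equation}
of $E$. The resulting set contains a $(2L-1)\times(2L-1)$ grid on each
of $2L-1$ levels of $\beta$. It is therefore an equiangular scheme, and
it has $[(L-1)(2L-1)+1](2L-1)$ samples.

It is convenient to lift $\Phi$ to a continuous unit quaternion
$q:\R^3\to\mathbb{S}^3\subset\R^4$. The entries of $qq^{\mathsf T}$
span the same space as the entries of $\Phi$ and the constant $1$.
Hence $qq^{\mathsf T}$ is a symmetric matrix of rank one and trace one
over the ring of Laurent polynomials in the $\ee{\img\theta_j}$. By
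unique factorisation it equals $m\,uu^{\mathsf T}$, where $u$ is a
vector over that ring and $m$ is a unit, that is, a monomial. Thus
$q=\pm m^{1/2}u$, and so
\[
 q(\theta)=\sum_{v\in\Omega}c_v\,\ee{\img v\cdot\theta},
 \qquad \Omega\subset\kappa+\Z^3,\quad 2\kappa\in\Z^3,
\]
with $\Omega$ finite, $0\neq c_v\in\C^4$ and $c_{-v}=\bar c_v$. The
convex hull $Q$ of $\Omega$ satisfies $P=2Q$. With a dot denoting the
bilinear product, $|q|^2=1$ gives
\begin{equation}\label{eq:unit}
 \sum_{v+v'=k}c_v\cdot c_{v'}=0\qquad\text{for all }k\neq0 .
\end{equation}
The Jacobian $J=\det(q,\partial_1q,\partial_2q,\partial_3q)$ is a
non-zero element of $\trig(2P)$. Points where $J\neq0$ are called
\emph{regular}.

We use the following four published results.
\begin{itemize}
\item \emph{Stanley} \cite{stanley}. For a three-dimensional lattice
polytope $P$ and integers $m\geq0$, we have
$|mP\cap\Z^3|=\sum_{j=0}^3h_j\binom{m+3-j}{3}$, where $h_j\geq0$ and
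$\sum_jh_j=6\vol P$.
\item \emph{Bernstein} \cite{bernstein}. Laurent polynomials in $n$
variables with exponents in lattice polytopes $K_1,\dots,K_n$ have at
most $\MV(K_1,\dots,K_n)$ isolated common zeros in $(\C^*)^n$. The
mixed volume is normalised so that $\MV(K,\dots,K)=n!\vol K$.
\item \emph{Laurent} \cite{laurent}, in the uniform form given in
\cite[Thm.~1.2]{as}. Let $V\subset(\C^*)^n$ be defined by complex
polynomials of degree at most $d$. The points of $V$ whose coordinates
are roots of unity lie on finitely many cosets of subtori, each coset
contained in $V$. Their number is bounded in terms of $n$ and $d$.
\item \emph{Loday} \cite{loday}. For $n\geq2$, every map from $\T^n$ to
$\mathbb{S}^n$ whose components are trigonometric polynomials is
null-homotopic.
\end{itemize}

%=====================================================================
\section{Sampling Theorems}

The first theorem shows that the leading term of \cite{so3} is optimal
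among equiangular schemes, and that it characterises the Euler angles.

\begin{theorem}\label{thm:equi}
For every parameterisation $\Phi$ there is a constant $C_\Phi$ such
that every equiangular scheme for $\Phi$ at band-limit $L$ has at least
$4L^3-C_\Phi L^2$ samples. If $\Phi$ is not of Euler type, every such
scheme has at least $\frac{16}{3}L^3-C_\Phi L^2$ samples.
\end{theorem}

The second theorem shows that equiangularity cannot be dropped from the
first, and limits what is gained by dropping it. Its lower bound is
uniform, so it holds even if $\Phi$ varies with $L$.

\begin{theorem}\label{thm:any}
(i) Every scheme at band-limit $L\geq3$, for every parameterisation,
has at least $16\binom{L-3}{3}\sim\frac83L^3$ samples.

(ii) The parameterisation defined by Eqn.~\eqref{eq:new} has, at each
band-limit $L$, a scheme with at most $\frac{11}{3}L^3+O(L^2)$ samples.
\end{theorem}

%=====================================================================
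\section{Arbitrary Samples}

Both lower bounds come from counting the points of a scheme that avoid
an exceptional surface, and then bounding how many of them can
represent the same rotation.

\begin{lemma}\label{lem:count}
Let $Z$ be a scheme at band-limit $L$, and let $0\neq F\in\trig(dP)$
for an integer $0\leq d\leq L-1$. Then $F$ is non-zero at no fewer than
$6\vol(P)\binom{L-1-d}{3}$ points of $Z$.
\end{lemma}

\begin{proof}
If $g\in\trig((L-1-d)P)$ vanishes at these points, then $Fg$ vanishes
on $Z$, so $g=0$. Their number is therefore at least
$|(L-1-d)P\cap\Z^3|$, and Stanley's theorem gives the bound.
\end{proof}

The next proof compares a topological and an algebraic count of
critical points, a classical device in real algebraic geometry
\cite{milnor}.

\begin{lemma}\label{lem:morse}
Every rotation has at most $\frac38\vol P$ regular preimages in $\T^3$.
\end{lemma}

\begin{proof}
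Suppose the rotation with unit quaternions $\pm p$ has $\mu$ distinct
regular preimages. Consider $h=p\cdot q$ on the eightfold cover
$\R^3/4\pi\Z^3$. Since $h=\pm(1-\frac12|q\mp p|^2)$, it has at least
$8\mu$ non-degenerate local extrema.

Let $W$ be the space of real exponential sums with frequencies in
$\Omega$. At each point the gradients of the elements of $W$ span
$\R^3$, because $\Omega$ does. By Sard's theorem, almost every element
of $W$ is a Morse function. Choose one close enough to $h$ that the
extrema persist, and let $n_j$ be its number of critical points of
index $j$. Then $n_0+n_3\geq8\mu$. The Morse inequalities on the
three-torus give $n_1\geq n_0$ and $n_2\geq n_3$, so there are at least
$16\mu$ critical points.

Being non-degenerate, these are isolated complex zeros of the three
partial derivatives. The derivatives are Laurent polynomials in the
$\ee{\img\theta_j/2}$ with exponents in $2Q=P$. Bernstein's theorem
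gives $16\mu\leq6\vol P$.
\end{proof}

Lemma~\ref{lem:count}, with $F=J$ and $d=2$, shows that a scheme has at
least $6\vol(P)\binom{L-3}{3}$ regular points. Dividing by
$\frac38\vol P$ proves Theorem~\ref{thm:any}(i).

For the Euler angles $\vol P=8$, and a rotation has at most two regular
preimages. The same argument then shows that they need $4L^3-O(L^2)$
samples however the samples are placed.

%=====================================================================
\section{Equiangular Samples}

An equiangular scheme cannot exploit every coincidence
$\Phi(\theta)=\Phi(\theta')$. We show that, away from a surface, it can
exploit only those caused by symmetries such as Eqn.~\eqref{eq:glide}.

Let $\Gamma$ be the group of invertible affine maps
$g(\theta)=R\theta+\tau$ of $\R^3$ with $\Phi\circ g=\Phi$, and let $G$
be the group of their linear parts. Each $R^{\mathsf T}$ permutes the
frequencies of $\Phi$, which generate $\Z^3$. Hence $G$ is a finite
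subgroup of $\mathrm{GL}_3(\Z)$, and the translations in $\Gamma$ are
exactly the \emph{periods} $2\pi\Z^3$. Thus $\Gamma$ is a space group
with point group $G$, and its orbits in $\T^3$ have at most $|G|$
points. The orbit of a regular point has exactly $|G|$ points, since a
symmetry fixing it satisfies $\mathrm{d}\Phi\circ R=\mathrm{d}\Phi$
there, which forces $R=I$.

\begin{lemma}\label{lem:torsion}
There is an integer $d$, depending only on $\Phi$, with the following
property. For every $\theta_0$ there is a non-zero $F\in\trig(dP)$ such
that, if $\theta,\theta'\in\theta_0+2\pi\Q^3$, $F(\theta)\neq0$ and
$\Phi(\theta)=\Phi(\theta')$, then $\theta'\in\Gamma\theta$.
\end{lemma}

\begin{proof}
The equations $\Phi(\theta_0+u)=\Phi(\theta_0+u')$ define a variety
$V\subset(\C^*)^6$ in the variables $\ee{\img u_j},\ee{\img u'_j}$.
Their exponents lie in a finite set $S$ independent of $\theta_0$. By
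Laurent's theorem, all the pairs $(\theta,\theta')$ in question lie on
cosets $aH\subset V$ of subtori $H$, whose number is bounded
independently of $\theta_0$.

A Laurent polynomial vanishes on $aH$ precisely when, for each
character of $H$, the terms restricting to that character sum to zero
at $a$. We may therefore enlarge $H$ to the identity component of the
common kernel of those characters in $S-S$ that are trivial on $H$.
After this, $H$ belongs to a finite list depending only on $\Phi$.

Suppose that the projection of $H$ to the first three coordinates is
not onto. Then $\ee{\img k\cdot\theta}$ equals a constant $b$ on the
coset, for some $k\in\Z^3\setminus\{0\}$ depending only on $H$. Let $F$
be $J$ times the product of the factors $\ee{\img k\cdot\theta}-b$ over
all such cosets. Its frequencies are bounded independently of
$\theta_0$, so they lie in $dP$ for a suitable $d$.

If $F(\theta)\neq0$, the subtorus of a coset through
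$(\theta,\theta')$ projects onto the first three coordinates. Its Lie
algebra is rational, and so contains the graph of a real linear map
$R$. Hence $\Phi(\theta+u)=\Phi(\theta'+Ru)$ for all $u\in\R^3$. Since
$\theta$ is regular, $R$ is invertible. The map
$\theta+u\mapsto\theta'+Ru$ therefore belongs to $\Gamma$.
\end{proof}

By Lemmas~\ref{lem:count} and~\ref{lem:torsion}, an equiangular scheme
with $L>d$ satisfies
\begin{equation}\label{eq:reduction}
 |\Phi(Z)|\geq\frac{6\vol P}{|G|}\binom{L-1-d}{3}
 =\frac{8\vol Q}{|G|}\,L^3-O(L^2),
\end{equation}
where the implied constant depends only on $\Phi$. If $\Phi$ is of
Euler type, then $\vol Q=1$ and $|G|=2$. Theorem~\ref{thm:equi} thus
follows from Eqn.~\eqref{eq:reduction} and the proposition below.

%=====================================================================
\section{Symmetry and Volume}

A point group may have as many as $48$ elements, so
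Eqn.~\eqref{eq:reduction} appears to leave room for large savings. In
fact, additional symmetry is always outweighed by a wider band.

\begin{proposition}\label{prop:vol}
If $\Phi$ is not of Euler type, then $\vol Q\geq\frac23|G|$.
\end{proposition}

The proof occupies this section. For $g\in\Gamma$ we have
$q\circ g=\epsilon(g)q$, where $\epsilon:\Gamma\to\{\pm1\}$ is a
homomorphism. Comparing coefficients shows that $R^{\mathsf T}$
preserves $\Omega$ and that
\begin{equation}\label{eq:orbit}
 c_{R^{\mathsf T}v}=\epsilon(g)\,\ee{\img v\cdot\tau}\,c_v .
\end{equation}

\begin{lemma}\label{lem:two}
(a) The group $\Gamma$ has no element of order two.
(b) If $v$ is a vertex of $Q$ and $R\in G$, then
$R^{\mathsf T}v\neq-v$.
\end{lemma}

\begin{proof}
(a) Suppose $g$ has order two. Given $\theta$, let
$\theta_1=(\theta+g\theta)/2$, which is fixed by $g$. The function
$t\mapsto\Phi(\theta_1+t(\theta-\theta_1))$ is even, so it is a finite
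sum $\sum_jC_j\cos(\nu_jt)$ with non-zero real matrices $C_j$ and
distinct $\nu_j\geq0$. If the largest $\nu_j$ were positive, the sum of
the squares of the entries would contain the frequency $2\nu_j$. That
sum equals $3$, so the function is constant. Thus $\Phi$ factors
through a projection onto the fixed set of $g$, contradicting
$J\not\equiv0$.

(b) Eqn.~\eqref{eq:unit} with $k=2v$ gives $c_v\cdot c_v=0$, whereas
$c_v\cdot c_{-v}=|c_v|^2>0$. So $c_{-v}$ is not a multiple of $c_v$,
and the claim follows from Eqn.~\eqref{eq:orbit}.
\end{proof}

\subsection{Groups of rotations}

Suppose that $\det R=1$ for all $R\in G$, so that $J$ is invariant
under $\Gamma$. By Loday's theorem, the map
$q:\R^3/4\pi\Z^3\to\mathbb{S}^3$ has degree zero. Its image has
interior points and hence contains a regular value, which must have
preimages with both signs of $J$. The corresponding fibre of $\Phi$
contains two distinct orbits of regular points. Lemma~\ref{lem:morse}
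gives $2|G|\leq\frac38\vol P=3\vol Q$, as required.

\subsection{Groups containing reflections}

From now on $G$ contains an element of determinant $-1$. Choose a
$G$-invariant inner product. Every such element has the eigenvalue $1$.
Otherwise a corresponding affine map would have a fixed point, and thus
finite even order, contrary to Lemma~\ref{lem:two}(a). So every
improper element of $G$ is a reflection. By the classification of
finite subgroups of $\mathrm{O}(3)$, $G$ is then dihedral of order
$2k$, with $k\geq1$. It consists of $k$ rotations about an axis and $k$
reflections in planes containing that axis.

Let $k\geq2$, and call the plane orthogonal to the axis horizontal. The
horizontal periods have rank two, since they include $2\pi(R-I)\Z^3$
for each rotation $R\in G$. Choose horizontal coordinates $x$ in which
they form $2\pi\Z^2$. Choose an axial coordinate $t$ in which the axial
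components of all periods form $2\pi\Z$. This change of coordinates
preserves $\vol Q$.

Axial displacement is a homomorphism from $\Gamma$ onto an infinite
cyclic group. Its kernel $\Gamma'$ is a wallpaper group without
elements of order two, and so is of type p1, pg or p3. The point group
$G'$ of $\Gamma'$ is normal in $G$, and $G/G'$ is cyclic. As $G$ is
dihedral, only two possibilities remain: $k=2$ with type pg, and $k=3$
with type p3. In both $|G/G'|=2$, so the axial displacements of
$\Gamma$ form $\pi\Z$. The elements with displacement $\pi$ have linear
parts in $G\setminus G'$, and every such linear part occurs.

\subsection{The case $k=2$}

We may take $G=\{\mathrm{diag}(\pm1,\pm1,1)\}$, with a glide
$(x_1,x_2)\mapsto(x_1+\pi,-x_2)$ in $\Gamma'$. The translation
$(2\pi,0,0)$ is the square of this glide. The translation $(0,0,2\pi)$
is the square of a half-turn with axial displacement $\pi$. Both
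therefore have $\epsilon=1$, so $v_1,v_3\in\Z$ for all $v\in\Omega$.
The coordinates $v_2$ are either all in $\Z$ or all in $\Z+\frac12$.

The polytope $Q$ is invariant under all changes of sign of the
coordinates. By Lemma~\ref{lem:two}(b), every vertex has $|v_3|\geq1$.
Some vertex has $v_1\neq0$, and some vertex has $v_2\neq0$. Hence $Q$
contains either the points $(\pm1,\pm\frac12,\pm1)$, or the points
$(\pm1,0,\pm1)$ and $(0,\pm1,\pm1)$. In both cases
$\vol Q\geq4>\frac23|G|$.

\subsection{The case $k=3$}

The group p3 is generated by elements of order three, so $\epsilon=1$
on $\Gamma'$. The square of an element with axial displacement $\pi$ is
a period with axial component $2\pi$, and it also has $\epsilon=1$.
Thus $\epsilon=1$ on all periods, and $\Omega$ lies in the frequency
lattice $\Lambda$ of the torus.

Write the elements of $\Lambda$ as $(w,z)$. Identify the lattice of
horizontal parts $w$ with $\Z[\omega]$, where $\omega=\ee{2\pi\img/3}$
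represents the rotation. Area is normalised so that $\Z[\omega]$ has
covolume one. We have $(0,z)\in\Lambda$ precisely when $z\in\Z$.
Summing over the rotations shows that $3z\in\Z$ throughout $\Lambda$.

Place the origin on the axis of a rotation in $\Gamma'$, and write
$q=\sum_wC_w(t)\ee{\img w\cdot x}$. Then $C_{\omega w}=C_w$ and
$C_{-w}=\bar C_w$. Choose $w$ of largest modulus with
$C_w\not\equiv0$; it is non-zero. The moduli occurring in $\Z[\omega]$
are $0,1,\sqrt3,2,\sqrt7,\dots$. If $|w|$ is $1$ or $\sqrt3$, then
$w+(-\omega w)$ is, up to order, the only way to write $w-\omega w$ as
a sum of two elements of modulus at most $|w|$. This horizontal
frequency would then occur in $|q|^2$ with coefficient $2|C_w|^2$,
which is impossible. So some $(w,z)\in\Omega$ has $|w|\geq2$.

If $z\neq0$, then $Q$ contains the octahedron with vertices
$\pm(\omega^jw,z)$, whose volume is $4|z||w|^2\geq16/3$.

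If $z=0$, choose $(w',z')\in\Omega$ with $z'\neq0$. Then $Q$ contains
the two pyramids with apices $\pm(w',z')$ over the hexagon
$(\pm\omega^jw,0)$. Their total volume is $2|z'||w|^2$, which is at
least $14/3$ if $|w|\geq\sqrt7$. If $|w|=2$, then $\Lambda$ contains
$2\Z[\omega]\times\{0\}$ and hence $(0,2z')$. Both $2z'$ and $3z'$ are
then integers, so $|z'|\geq1$ and the volume is at least $8$. In every
case $\vol Q>4=\frac23|G|$.

\subsection{The case $k=1$}

Here $|G|=2$. We assume that $\vol Q<4/3$ and show that $\Phi$ is of
Euler type.

For $v_1,v_2,v_3\in\Omega$, the determinant $\det(v_1,v_2,v_3)$ lies in
$\frac12\Z$. The octahedron with vertices $\pm v_j$ has $\frac43$ times
its absolute value as volume. So every non-zero such determinant is
$\pm\frac12$. Fix independent $v_1,v_2,v_3\in\Omega$. It follows that
$\kappa\notin\Z^3$ and that the $v_j$ form a basis of the lattice
$\Z^3\cup(\kappa+\Z^3)$.

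In this basis, every element of $\Omega$ has odd coordinate sum and, by
Cramer's rule, coordinates in $\{0,\pm1\}$. It is therefore some
$\pm v_j$, or has all coordinates $\pm1$. Two non-proportional vectors
of the second kind would have determinant $\pm1$ with one of the $v_j$.
After changing signs, we obtain
\[
 \Omega\subset\{\pm v_1,\pm v_2,\pm v_3,\pm(v_1+v_2+v_3)\}.
\]
If the last pair were absent, Eqn.~\eqref{eq:unit} would make the six
vectors $c_{\pm v_j}\in\C^4$ mutually orthogonal in the Hermitian
product, which is impossible. So equality holds. In the basis
$v_2+v_3$, $v_1+v_3$, $v_1+v_2$ of $\Z^3$, the set $\Omega$ is
$\{\pm\frac12\}^3$. For equal or adjacent vertices $v,v'$ of this cube,
Eqn.~\eqref{eq:unit} gives
\begin{equation}\label{eq:adjacent}
 c_v\cdot c_{v'}=0 .
\end{equation}

The reflection $R^{\mathsf T}$ preserves the cube. It therefore negates
one coordinate or, up to sign, exchanges two. In the second case, any
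vertex $v$ that it moves is adjacent to $-R^{\mathsf T}v$. Then
$c_v\cdot\bar c_{R^{\mathsf T}v}=0$, contradicting
Eqn.~\eqref{eq:orbit}. So it negates one coordinate. Call the
corresponding angle $\beta$, and the others $\alpha$ and $\gamma$. By
Eqn.~\eqref{eq:orbit},
\[
 q=\mathrm{Re}\sum_\pm u_\pm\cos(\beta/2-\delta_\pm)\,
 \ee{\img(\alpha\pm\gamma)/2}
\]
for some $u_\pm\in\C^4$ and $\delta_\pm\in\R$.

By Eqn.~\eqref{eq:adjacent}, the real and imaginary parts of $u_+$ and
$u_-$ are four mutually orthogonal vectors, with lengths
$r_+,r_+,r_-,r_-$. The identity
$\sum_\pm r_\pm^2\cos^2(\beta/2-\delta_\pm)=1$ forces $r_\pm=1$ and
$\delta_--\delta_+\equiv\pi/2\pmod\pi$. After a shift of $\beta$ and an
orthogonal transformation of $\R^4=\C^2$, we have
\[
 q=\bigl(\cos(\beta/2)\,\ee{\img(\alpha+\gamma)/2},\;
 \sin(\beta/2)\,\ee{\img(\alpha-\gamma)/2}\bigr),
\]
which is the quaternion of the Euler angles. Exchanging $\alpha$ and
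$\gamma$ acts as a reflection of $\R^4$, so the transformation may be
taken in $\mathrm{SO}(4)$. It then acts on rotations as
$\rho\mapsto\rho_1\rho\rho_2$, and $\Phi$ is of Euler type. This proves
Proposition~\ref{prop:vol} and Theorem~\ref{thm:equi}.

%=====================================================================
\section{A New Parameterisation}

To prove Theorem~\ref{thm:any}(ii), we construct a parameterisation
with $\vol P=88/3$ under which an open set of rotations has eight
preimages each. We then show that these preimages can all be put to
use.

\subsection{Construction}

Let $r=\sqrt{50/19}$ and $s=\sqrt{12/19}$, so that $s^2=r^2-2$. Define
\begin{align*}
 A={}&r^2-1+r(\ee{\img\alpha}+\ee{\img\beta})
   -\ee{\img(\alpha+\beta)}-\cos(\alpha-\beta),\\
 B={}&r(1-s^2)+s^2(\cos\alpha+\cos\beta)\\
   &+\img s\bigl[r(\sin\alpha-\sin\beta)-\sin(\alpha-\beta)\bigr].
\end{align*}
These satisfy\footnote{We obtained the pair by stereographic projection
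of a sum of two circles, one of the types of surface in the
classification of Skopenkov \& Krasauskas \cite{sk}. Unitary pairs of
this bidegree that are not products of axial rotations were already
known; see \cite{nemeth}. What we need is the combination of a
pentagonal spectrum with eight real preimages.}
\begin{equation}\label{eq:identity}
 s^2|A|^2+|B|^2=2(r^2-1)^3 .
\end{equation}
Indeed, with $X=\cos\frac{\alpha+\beta}{2}$,
$Y=\cos\frac{\alpha-\beta}{2}$ and $k=r^2-2Y^2$,
\begin{align*}
 |A|^2&=(k+1)^2+4r^2Y^2+4r(k-1)XY-4kX^2,\\
 |B|^2&=\bigl[r(1-s^2)+2s^2XY\bigr]^2\\
      &\qquad+4s^2(1-Y^2)(rX-Y)^2 .
\end{align*}
In $s^2|A|^2+|B|^2$ the coefficients of $X$ and $X^2$ vanish because
$s^2=r^2-2$. The remainder is
$s^2(r^2+1)^2+r^2(1-s^2)^2=2(r^2-1)^3$.

Let $\Phi$ be the rotation with unit quaternion
\begin{equation}\label{eq:new}
 q(\alpha,\beta,\gamma)
 =\frac{\ee{\img\gamma/2}\,(sA,B)}{\sqrt{2(r^2-1)^3}}\in\C^2=\R^4 .
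\end{equation}
The frequencies of $\Phi$ include those of $\ee{\img\gamma}A^2$. Among
these are $(2,2,1)$, $(2,1,1)$ and $(1,2,1)$, which generate $\Z^3$.

\begin{lemma}\label{lem:eight}
For $\lambda=4r/35$, the equation $B=\lambda A$ has eight
non-degenerate solutions $(\alpha,\beta)\in\T^2$.
\end{lemma}

\begin{proof}
Put $\xi=-11r/20\in(-1,1)$ and
$\sigma(\alpha)=\sin\alpha/(r-\cos\alpha)$. Expanding gives
\begin{align*}
 \mathrm{Re}(B-\lambda A)&=2\lambda(\cos\alpha-\xi)(\cos\beta-\xi),\\
 \mathrm{Im}(B-\lambda A)&=(r-\cos\alpha)(r-\cos\beta)\\
 &\quad\times\bigl[(s-\lambda)\sigma(\alpha)
   -(s+\lambda)\sigma(\beta)\bigr].
\end{align*}
The function $\sigma$ takes each real value whose square is less than
$1/(r^2-1)=19/31$ exactly twice, with non-zero derivative. At the two
angles with cosine $\xi$ we have $\sigma^2=1/31$. Moreover
$1<(s+\lambda)/(s-\lambda)<2$.

Hence each of the two values of $\alpha$ with $\cos\alpha=\xi$ gives
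two values of $\beta$, neither with $\cos\beta=\xi$. The same holds
with the angles exchanged. At each of these eight points, the Jacobian
matrix of the real and imaginary parts is triangular, after ordering
the angles, with non-zero diagonal.
\end{proof}

At these points $A\neq0$, by Eqn.~\eqref{eq:identity}, and $B/A$ is a
local diffeomorphism. The ratio $B/A$ labels the Hopf circle along
which $q$ moves as $\gamma$ varies. So these points are regular for
every $\gamma$, and $\Phi$ is a parameterisation.

Neither $A$ nor $B$ contains the frequency $(-1,-1)$. For
$\zeta\neq0,\pm s$, the convex hull of the frequencies of $B-\zeta A$,
its Newton polygon, is the pentagon
\[
 K=\{k\in[-1,1]^2:\ k_1+k_2\geq-1\}.
\]
Since $\area K=7/2$ and $\area(K-K)=15$, we have $\MV(K,K)=7$ and
$\MV(K,-K)=8$. The Minkowski sum $K_{i,j}=iK+j(-K)$ therefore has area
$\frac72i^2+8ij+\frac72j^2$.

The polytope $Q$ is the convex hull of $K\times\{\frac12\}$ and
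$(-K)\times\{-\frac12\}$. Put $\ell=L-1$. The section of $\ell P$ at
the $\gamma$-frequency $n$ is then $K_{\ell+n,\ell-n}$, of area
$15\ell^2-n^2$.

\subsection{Sampling in $\alpha$ and $\beta$}

Regard $A$ and $B$ as Laurent polynomials on $(\C^*)^2$. Let $A^*$ and
$B^*$ be the Laurent polynomials that equal their conjugates on the
torus. By Lemma~\ref{lem:eight}, the map $(B/A,B^*/A^*)$ has eight
holomorphic local inverses with disjoint images on $\Delta^2$, where
$\Delta$ is a small disc centred at $\lambda$. We call the eight images
of $\eta\in\Delta^2$ the \emph{cluster} over $\eta$. By the real
inverse function theorem, clusters over points $(\zeta,\bar\zeta)$ lie
on $\T^2$ if $\Delta$ is small enough.

The polynomial $B-\zeta A$ is irreducible for all but finitely many
$\zeta$. To see this, note that $A$ and $B$ are coprime by
Eqn.~\eqref{eq:identity}. If the claim failed, the Bertini-Krull
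theorem \cite{schinzel} would write the general $B-\zeta A$, up to a
monomial, as a product of $d\geq2$ general members of a single pencil.
These have a common Newton polygon, so $K$ would be a translate of $d$
times a lattice polygon. This is impossible, since $K$ has an edge from
$(-1,0)$ to $(0,-1)$. The same conclusion holds for $B^*-\zeta A^*$.

We now place clusters curve by curve, in the manner of Radon's
construction of interpolation points \cite{radon}.

\begin{lemma}\label{lem:clusters}
For integers $i,j\geq0$, there is a family of at most
$\frac18\area K_{i,j}+\frac32(i+j)+1$ clusters such that the only
Laurent polynomial with exponents in $K_{i,j}$ vanishing on all of them
is zero.
\end{lemma}

\begin{proof}
We use induction on $i+j$. One cluster suffices for $i=j=0$. For $i>0$,
take a family for $K_{i-1,j}$. Choose $\zeta\in\Delta$, different from
the first coordinates of the points $\eta$ used so far, such that
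$B-\zeta A$ is irreducible with Newton polygon $K$. Add
$\lfloor(7i+8j)/8\rfloor+1$ clusters over distinct points with first
coordinate $\zeta$.

A polynomial with exponents in $K_{i,j}$ that vanishes on the enlarged
family shares more than $7i+8j=\MV(K,K_{i,j})$ zeros with $B-\zeta A$.
By Bernstein's theorem and irreducibility, it is divisible by
$B-\zeta A$. The quotient has exponents in $K_{i-1,j}$ and vanishes on
the original family, so it is zero.

The area has increased by $7i+8j-\frac72$. The number of clusters has
increased by at most one eighth of this plus $\frac32$, as required.
For $i=0<j$, argue in the same way with $B^*-\zeta A^*$ and the second
coordinate.
\end{proof}

For $|n|\leq\ell$, set
\[
 M_n=\lfloor(15\ell^2-n^2)/8\rfloor+3\ell+1 .
\]
Consider points $\eta_1,\dots,\eta_{M_0}\in\Delta^2$. For each $n$,
form the matrix that evaluates the monomials with exponents in
$K_{\ell+n,\ell-n}$ on the first $M_n$ clusters. By
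Lemma~\ref{lem:clusters}, it has a minor of order equal to the number
of monomials that is not identically zero in the $\eta_m$.

The product of these minors over $n$ is a non-zero holomorphic function
on $\Delta^{2M_0}$. It cannot vanish identically on the set where every
$\eta_m$ has the form $(\zeta_m,\bar\zeta_m)$, since that would make
all its Taylor coefficients at the centre zero. We may therefore fix
$M_0$ clusters on $\T^2$ such that, for every $n$, the first $M_n$ of
them determine all trigonometric polynomials with frequencies in
$K_{\ell+n,\ell-n}$.

\subsection{Sampling in $\gamma$}

Finally, we eliminate the frequencies in $\gamma$ from the highest
downwards, as is done on the sphere in \cite{kkm}.

At the eight points of the $m$th cluster, the vectors
$(sA,B)=A\,(s,\zeta_m)$ have equal norms and so differ only by phases.
Hence $\Phi$ maps each of the eight $\gamma$-circles above the cluster
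bijectively onto the same circle of rotations. On that circle choose
\[
 N_m=\bigl|\{n:\ |n|\leq\ell,\ M_n\geq m\}\bigr|
\]
distinct rotations. Let $Z$ consist of their preimages on the eight
circles, for all $m\leq M_0$.

Suppose that a non-zero
$g=\sum_ng_n(\alpha,\beta)\ee{\img n\gamma}\in\trig(\ell P)$ vanishes
on $Z$. Choose $n$ of largest modulus with $g_n\neq0$. Since $M_n$ is
non-increasing in $|n|$, we have $N_m\geq2|n|+1$ for all $m\leq M_n$.
As $g$ has degree at most $|n|$ in $\gamma$, it vanishes identically on
the circles above the first $M_n$ clusters. So $g_n$ vanishes on these
clusters, and hence $g_n=0$, a contradiction.

Thus $Z$ is a scheme, and its number of samples is at most
\[
 \sum_{m=1}^{M_0}N_m=\sum_{n=-\ell}^{\ell}M_n
 =\frac{11}{3}L^3+O(L^2).
\]
This proves Theorem~\ref{thm:any}(ii).

%=====================================================================
\section{Conclusions}

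We have studied how far the choice of parameterisation can reduce the
number of samples needed on the rotation group by periodic extension to
the three-torus. For equiangular schemes and a fixed parameterisation,
the $\sim4L^3$ samples of \cite{so3} are asymptotically optimal, and
only parameterisations of Euler type attain this count. For arbitrary
schemes the Euler angles are not optimal, and the best leading constant
lies between $8/3$ and $11/3$. We have not determined that constant.
The scheme with $11L^3/3$ samples is an existence result, for which we
claim neither numerical stability nor a fast transform.

Our lower bounds concern schemes that resolve a full convex band on the
torus. They show that a sampling theorem approaching the $4L^3/3$
degrees of freedom must use more of the structure of the extended
signal than its confinement to such a band.

\end{document}
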